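\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bX}{\mathbf X}
\newcommand{\bR}{\mathbf R}
\newcommand{\indi}{\mathbb I}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{\bf\Large A sharp spectral condition for weak and almost sure convergence of the maximum of normal random fields}
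\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} For nonstationary standardized normal random fields with correlations bounded away from $1$, we prove the Gumbel limit theorem for the maximum under a condition on the variance carried by the leading principal components. The almost sure version follows under an additional logarithmic rate. The correlations need not tend to zero, and the second moment of the number of exceedances may be unbounded. For a stationary sequence with correlations bounded away from $1$ and a H\"older continuous spectral distribution function, both theorems hold if every Borel set of Hausdorff dimension $s\in(0,1)$ has spectral mass less than $s$. The Gumbel limit can fail when the mass equals $s$, and both theorems can fail when it exceeds $s$, however slightly.
\end{quote}

\section{Introduction}

An almost sure limit theorem replaces the probabilities in a weak limit theorem by logarithmic averages along one sample path. For sums, such results go back to Brosamler (1988) and Schatte (1988), and for maxima of i.i.d.\ variables to Fahrner and Stadtm\"uller (1998) and Cheng, Peng and Qi (1998). Cs\'aki and Gonchigdanzan (2002) treated stationary normal sequences, and Choi (2010) and Tan and Wang (2014) treated normal random fields. Pereira and Tan (2017) introduced a mixing condition for general fields, which Zheng and Tan (2023) later corrected.

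Fix $d\ge1$. For $\bn\in\mathbb Z_+^d$ let $\bR_\bn=\prod_{l=1}^d\{1,\dots,n_l\}$ and $N=|\bn|=n_1\cdots n_d$. The maximum norm of an index is $\|\bn\|$. Both ``$\bn\to\boldsymbol\infty$'' and ``$\bn$ is large'' refer to $\min_l n_l$, with no restriction on the ratios of the sides. We write $a\ll b$ for $a=O(b)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Pb=1-\Phi$.

Let $\bX=\{X_\bi\}_{\bi\in\mathbb Z_+^d}$ be a standardized normal field with correlations $r_{\bi,\bj}$. We always use levels $u_{\bn,\bi}$ such that
\begin{equation}\label{U}
\tau_\bn:=\sum_{\bi\in\bR_\bn}\Pb(u_{\bn,\bi})\to\tau\in[0,\infty),
\qquad
\sup_\bn\ N\max_{\bi\in\bR_\bn}\Pb(u_{\bn,\bi})<\infty .
\end{equation}
Put $B_\bn=\bigcap_{\bi\in\bR_\bn}\{X_\bi\le u_{\bn,\bi}\}$. The two assertions under study are
\begin{equation}\label{W}
\lim_{\bn\to\boldsymbol\infty}P(B_\bn)=e^{-\tau}
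\end{equation}
and
\begin{equation}\label{AS}
\lim_{\bn\to\boldsymbol\infty}\frac1{\log n_1\cdots\log n_d}\sum_{\bk\in\bR_\bn}\frac{\indi_{B_\bk}}{|\bk|}=e^{-\tau}\quad a.s.
\end{equation}
For levels that do not depend on $\bi$, \eqref{W} is the Gumbel limit theorem with the i.i.d.\ normalization. A statement is made \emph{along cubes} if it is restricted to $\bn=(n,\dots,n)$. In that case \eqref{AS} means that $(\log n)^{-1}\sum_{k\le n}k^{-1}\indi_{B_{(k,\dots,k)}}\to e^{-\tau}$ a.s.

The classical route to these assertions is the Normal Comparison Lemma (Leadbetter, Lindgren and Rootz\'en (1983), Theorem 4.2.1), which gives the following criterion.

\begin{prop}
If $\sup_{\bi\ne\bj}|r_{\bi,\bj}|<1$ and
\begin{equation}\label{NCL}
\sum_{\bi\ne\bj\in\bR_\bn}|r_{\bi,\bj}|\exp\left(-\frac{u_{\bn,\bi}^2+u_{\bn,\bj}^2}{2(1+|r_{\bi,\bj}|)}\right)\to0,
\end{equation}
then \eqref{W} holds.
\end{prop}

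The condition $r_n\log n\to0$ of Berman (1964), its averaged forms in Section 4.5 of the same book, and the covariance conditions of the papers above all serve to bound sums of this type. See Isaev et al.\ (2021) for a more recent condition of Berman type. Mittal and Ylvisaker (1975) showed that \eqref{W} fails when $r_n\log n$ has a positive limit.

Pereira and Tan (2017) examined a stationary field, built from an example of Choi (2002), which violates Berman's condition although these sums remain small. Its covariance contains the Fourier transform of a Cantor measure. This suggests asking how concentrated the \emph{spectrum} of a field may be before \eqref{W} and \eqref{AS} break down. Singular continuous spectra were already the case left undecided by the growth criteria of Marcus (1974).

Here we determine the threshold. Our general condition bounds the variance that the leading principal components contribute to each site. For a stationary field with $\sup_{\bi\ne\bj}r_{\bi,\bj}<1$ and a H\"older spectral measure $\mu$, it yields \eqref{W} and \eqref{AS} along cubes whenever
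$$
\mu(E)<\frac{\dim_H E}{d}\qquad\text{for all Borel sets $E$ with }0<\dim_H E<d .
$$
This inequality cannot be relaxed for \eqref{W}, and the constant $1/d$ cannot be increased for \eqref{AS}. It admits fields for which the sum in \eqref{NCL} and the second moment of the number of exceedances grow like a power of $N$ along a subsequence. To our knowledge, that range had been reached only for models with a special structure. The main examples are tree-indexed fields (Bovier and Kurkova (2004), Bovier and Hartung (2015)); another is the equicorrelated array of Heiny et al.\ (2026).

The form of the threshold, a variance profile lying below the diagonal, is familiar from the tree models, and our counterexample embeds a two-level tree in a stationary field. Truncation at every scale is also a known device; see Kistler (2015) and Berestycki (2017). We carry it out along the eigenvalues of the covariance matrix, so that no tree or metric structure is needed. We also interpolate a smoothed maximum, in the spirit of Chernozhukov, Chetverikov and Kato (2015).

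Section 2 states the theorem for nonstationary fields. Section 3 gives the stationary results and the example that shows their sharpness. The two appendices contain the proofs.

\section{Main result}

For a centered normal field, let $\Gamma_\bn$ be its covariance matrix on $\bR_\bn$. Denote the eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$ and corresponding orthonormal eigenvectors by $\psi_1,\dots,\psi_N$. The $k$th principal component contributes $\lambda_k\psi_k(\bi)^2$ to the variance at $\bi$. Set
$$
\kappa_\bn=\frac{\lambda_1\log N}{N},\qquad
H_\bn(t)=\log N\,\max_{\bi\in\bR_\bn}\ \sum_{k:\ \lambda_k>e^{-t}N/\log N}\lambda_k\psi_k(\bi)^2 .
$$
Note that $H_\bn(t)=0$ whenever $e^{-t}\ge\kappa_\bn$.

\begin{definition}
Let $\gamma,\sigma\in(0,1)$. The field satisfies condition $S(\gamma,\sigma)$ if $\kappa_\bn\to0$ and, for all large $\bn$,
$$
H_\bn(t)\le t-t^\gamma,\qquad 1\le t\le\sigma\log N .
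$$
\end{definition}

How much of the spectrum has to be controlled depends on the size of the distant correlations of $\bX$, measured by
$$
\rho=\lim_{x\to\infty}\ \sup_{\|\bi-\bj\|\ge x}\max(r_{\bi,\bj},0).
$$

\begin{theorem}\label{main}
Let $\bX=\bX'+\bX''$ be a standardized normal random field, where $\bX'$ and $\bX''$ are independent centered normal fields, either of which may vanish. Let the levels satisfy \eqref{U}. Assume that
\begin{itemize}
\item[(a)] $\sup_{\bi\ne\bj}r_{\bi,\bj}<1$;
\item[(b)] $\bX'$ satisfies $S(\gamma,\sigma)$ for some $\gamma>1/2$ and $\sigma>2\rho/(1+\rho)$;
\item[(c)] $b(x):=\sup_{\|\bi-\bj\|\ge x}|EX''_\bi X''_\bj|=o(1/\log x)$ as $x\to\infty$.
\end{itemize}
Then \eqref{W} holds. If in addition, for some $\epsilon>0$ and with $\kappa_\bn$ computed for $\bX'$,
\begin{equation}\label{rate}
\kappa_\bn\ll(\log N)^{-\epsilon},\qquad b(x)\ll(\log x)^{-1-\epsilon},
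\end{equation}
then \eqref{AS} holds. If the hypotheses are assumed only along cubes, the conclusions hold along cubes.
\end{theorem}

Example 3.1 below shows that \eqref{W} can fail for $\gamma=1/2$. Thus both the leading term $t$ and the range of exponents in the correction $t^\gamma$ are optimal. We have not optimized \eqref{rate}. For $\bX'=0$, almost sure results with iterated logarithms in the rate are known; see Cs\'aki and Gonchigdanzan (2002) and Zheng and Tan (2023).

\begin{rem}\rm
The case $\bX'=0$ contains Berman's theorem under $r_n\log n\to0$. It also contains the result of Tan and Wang (2014) quoted as Theorem 3.1 by Pereira and Tan (2017).

Next let $\bX''=0$, and suppose that (a) holds, $\rho=0$ and $\sum_{\bi,\bj\in\bR_\bn}r_{\bi,\bj}^2\ll N^{2-\alpha}$ for some $\alpha>0$. Then $\lambda_1\ll N^{1-\alpha/2}$. So for $\sigma<\alpha/2$ and large $\bn$, the function $H_\bn$ vanishes on $[1,\sigma\log N]$, and \eqref{W} and \eqref{AS} hold. The example of Pereira and Tan is of this kind, by the estimate that they quote from Choi (2002).
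\end{rem}

\section{Stationary normal random fields}

Now let $r_{\bi,\bj}=r_{\bi-\bj}=\int e^{2\pi\mathrm i\langle\bi-\bj,\xi\rangle}\mu(d\xi)$, where $\mu$ is a symmetric probability measure on the torus $[0,1)^d$. Divide the torus into $N$ congruent cells with sides $1/n_1,\dots,1/n_d$. Let $w_1\ge\dots\ge w_N$ be their $\mu$-masses, and put
$$
Q_\bn(m)=w_1+\dots+w_m .
$$

\begin{theorem}\label{cells}
Let $\bX$ be a stationary standardized normal field with $\sup_{\bj\ne\mathbf 0}r_\bj<1$, and let the levels satisfy \eqref{U}. Let $1/2<\gamma<1$ and $2\rho/(1+\rho)<\sigma<1$. Assume that $Q_\bn(1)\log N\to0$ and, for all large $\bn$,
\begin{equation}\label{Q}
Q_\bn(m)\le\frac{\log m-(\log m)^\gamma}{\log N},\qquad 3\le m\le N^\sigma .
\end{equation}
Then \eqref{W} holds. If also $Q_\bn(1)\ll(\log N)^{-1-\epsilon}$ for some $\epsilon>0$, then \eqref{AS} holds. If the hypotheses are assumed only along cubes, the conclusions hold along cubes.
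\end{theorem}

We call $\mu$ \emph{H\"older} if $\mu(I)\ll(\diam I)^\alpha$ for some $\alpha>0$ and all cubes $I$. For $d=1$ this says that the spectral distribution function is H\"older continuous of some order. For such measures the criterion can be expressed through the Hausdorff dimension $\dim_H$.

\begin{theorem}\label{haus}
Let $\bX$ be a stationary standardized normal field with $\sup_{\bj\ne\mathbf 0}r_\bj<1$ and a H\"older spectral measure $\mu$. Let the levels satisfy \eqref{U} along cubes. If
\begin{equation}\label{dim}
\mu(E)<\frac{\dim_H E}{d}\qquad\text{for every Borel set $E$ with }0<\dim_H E<d,
\end{equation}
then \eqref{W} and \eqref{AS} hold along cubes.
\end{theorem}

The following family of fields crosses the threshold.

\begin{ex}
Fix $s\in(0,1)$. For $p\ge1$ put
$$
\ell_p=2^{3^p},\qquad \ell_p^-=\lceil s\ell_p+5\sqrt{\ell_p}\,\rceil,\qquad \ell_p^+=\ell_p+3^p .
$$
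Let $\mathcal D$ be the set of positive integers that lie in none of the gaps $(\ell_p^-,\ell_p^+]$. Let $\nu$ be the law of $\pm\sum_{k\in\mathcal D}\varepsilon_k2^{-k}$ modulo $1$, where the sign and the digits $\varepsilon_k\in\{0,1\}$ are independent and fair. For $0<a<1$ let $\bX$ have spectral measure
$$
\mu_a=a\,\nu^{\otimes d}+(1-a)\,\mathrm{Leb}.
$$
Then $|r_\bj|\le a$ for $\bj\ne\mathbf 0$, and $\mu_a$ is H\"older. The measure $\nu^{\otimes d}$ is carried by a set of dimension $ds$ and vanishes on sets of smaller dimension. Along cubes, for levels $u_{\bn,\bi}=u_n$ with $N\Pb(u_n)\to\tau>0$, the following hold.
\begin{itemize}
\item[(i)] If $a<s$, then \eqref{W} and \eqref{AS} hold. If moreover $a>s/(2-s)$, then the sum in \eqref{NCL} and the second moment of the number of exceedances both exceed a fixed positive power of $N$ for infinitely many $n$.
\item[(ii)] If $a=s$, then \eqref{W} fails. Yet $S(1/2,\sigma)$ holds, and so does \eqref{Q} with $\gamma=1/2$, for every $\sigma<1$.
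\item[(iii)] If $a>s$, then both \eqref{W} and \eqref{AS} fail.
\end{itemize}
\end{ex}

We can therefore say exactly which bounds on mass in terms of dimension force the Gumbel limit.

\begin{corollary}
Let $A:(0,1)\to[0,1]$ be nondecreasing. Consider the stationary standardized normal fields with $\sup_{\bj\ne\mathbf 0}r_\bj<1$ whose spectral measure is H\"older and satisfies $\mu(E)\le A(d^{-1}\dim_H E)$ whenever $0<\dim_H E<d$. All these fields satisfy \eqref{W} along cubes, for all levels as in \eqref{U}, if and only if
$$
A(s)<s\qquad\text{for every }s\in(0,1).
$$
In that case they all satisfy \eqref{AS} along cubes as well.
\end{corollary}

This is the sense in which \eqref{dim} is sharp. We do not claim that it is necessary for an individual field.

\appendix
\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{1}\setcounter{lem}{0}

We use two standard inequalities. The first is the hypercontractive inequality of Nelson (1973). Suppose that a standard normal variable $X$ is the sum of independent centered normal variables $Y$ and $W$, with $\Var Y=v$. Then for $g\ge0$ and $\theta>0$,
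\begin{equation}\label{nelson}
E\big[E(g(X)\mid Y)^{1+\theta}\big]\le\big(Eg(X)^{1+\theta v}\big)^{(1+\theta)/(1+\theta v)} .
\end{equation}
The second is the Gaussian Poincar\'e inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.20, after a linear change of variables). If the covariance matrix of a normal vector $V$ has no eigenvalue above $\lambda$, and $f$ is smooth with bounded gradient, then
\begin{equation}\label{poinc}
\Var f(V)\le\lambda\,E|\nabla f(V)|^2 .
\end{equation}

Assume (a)--(c), let $\bn$ be large, and put
$$
\eta=\max\Big\{\kappa_\bn,\ b\big(N^{(1-\sigma)/d}\big)\log N,\ \frac1{\log N}\Big\},
$$
$$
t_0=\lfloor\log(1/\eta)\rfloor,\qquad t_1=\lfloor\sigma\log N\rfloor,\qquad L=t_0^{d+1},\qquad\beta=L\sqrt{\log N}.
$$
Since $\eta\to0$ and $\eta\ge1/\log N$, we have $t_0\to\infty$, $t_0<t_1$ and $4\le L\le(\log\log N)^{d+1}$.

We treat one rectangle and two rectangles together. Either let $T=\emptyset$ and let $B$ be the sure event, or let $T=\bR_\bk$ and $B=B_\bk$, where $\bk$ is large and $|\bk|\le N$. We do not require $\bR_\bk\subseteq\bR_\bn$. Put $J=\bR_\bn\setminus T$ and $\delta=\sharp(T\cap\bR_\bn)/N$. The three lemmas below will give
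\begin{equation}\label{key}
\big|P(B\cap B_\bn)-e^{-\tau_\bn}P(B)\big|\ll L^{-1}+\delta .
\end{equation}
Implied constants do not depend on $\bn$, $\bk$, the sites, or the parameters $t$ and $z$ used below.

For $\bi\in T$ put $N_\bi=|\bk|$ and $u_\bi=\min(u_{\bk,\bi},2\sqrt{\log N})$. For $\bi\in J$ put $N_\bi=N$ and $u_\bi=\min(u_{\bn,\bi},2\sqrt{\log N})$. By \eqref{U}, $u_\bi\ge1$ and $\Pb(u_\bi)\ll1/N_\bi$. Define
$$
\varphi_\bi(x)=e^{\beta(x-u_\bi)},\qquad g_\bi=1-e^{-\varphi_\bi},\qquad F=\prod_{\bi\in T}\big(1-g_\bi(X_\bi)\big).
$$
From $ye^{-y}\le1-e^{-y}\le\min(1,y)$ we get
\begin{equation}\label{g}
0\le g_\bi'=\beta\varphi_\bi e^{-\varphi_\bi}\le\beta g_\bi,
\qquad
g_\bi(x)\le e^{c(x-u_\bi)}\quad(0\le c\le\beta).
\end{equation}

\begin{lem}\label{smooth}
We have $Eg_\bi(X_\bi)\ll1/N_\bi$ for $\bi\in T\cup J$, and $E|F-\indi_B|\ll L^{-1}$. Moreover,
$$
\sum_{\bj\in J}Eg_\bj(X_\bj)=\tau_\bn+O(L^{-1}+\delta),
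$$
$$
P(B\cap B_\bn)=E\Big[F\prod_{\bj\in J}\big(1-g_\bj(X_\bj)\big)\Big]+O(L^{-1}+\delta).
$$
\end{lem}

\noindent\textbf{Proof:} Lowering the levels to at most $2\sqrt{\log N}$ adds at most $2N\cdot N^{-2}\ll L^{-1}$ to the total exceedance probability. Dropping the sites of $T\cap\bR_\bn$ from $B_\bn$ and from $\tau_\bn$ costs $O(\delta)$.

Next, $|g_\bi(x)-\indi_{\{x>u_\bi\}}|\le e^{-\beta|x-u_\bi|}$. For $u\ge1$ we have $\phi(u+y)\le\phi(u)e^{u|y|}$ and $\phi(u)\le2u\Pb(u)$. Hence
$$
E\big|g_\bi(X_\bi)-\indi_{\{X_\bi>u_\bi\}}\big|\le\frac{2\phi(u_\bi)}{\beta-u_\bi}\ll\frac{\Pb(u_\bi)}{L}\ll\frac1{LN_\bi}.
$$
All the claims follow, because $\sum_{\bi\in T\cup J}1/N_\bi\le2$ and $|\prod x_i-\prod y_i|\le\sum|x_i-y_i|$ for numbers in $[0,1]$. \hfill$\Box$

\medskip
We now reveal the principal components of $\bX'$ in decreasing order. For integers $t_0\le t\le t_1$, let $Y^t$ be the orthogonal projection of the vector $(X'_\bj)_{\bj\in\bR_\bn}$ on the span of the eigenvectors with eigenvalue greater than $e^{-t}N/\log N$. These vectors have the following properties.
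\begin{itemize}
\item $Y^{t_0}=0$, since $e^{-t_0}\ge\eta\ge\kappa_\bn$.
\item For $t>t_0$, $Y^{t-1}$ is a function of $Y^t$. The increment $Y^t-Y^{t-1}$ is independent of $Y^{t-1}$, and its covariance matrix has no eigenvalue above $e^{1-t}N/\log N$.
\item The vector $(X_\bj-Y^t_\bj)_{\bj\in\bR_\bn}$ is independent of $Y^t$.
\item $\Var Y^t_\bj\le(t-t^\gamma)/\log N$, by (b).
\end{itemize}
For $\bj\in J$ define
$$
q_{\bj,t}=E\big(g_\bj(X_\bj)\mid Y^t\big),\qquad h_t=N^{-1}\exp\big(t-\tfrac12t^\gamma\big).
$$
At the last step we write $Y=Y^{t_1}$, $q_\bj=q_{\bj,t_1}$, $h=h_{t_1}$ and $\chi_\bj=\indi_{\{q_\bj\le h\}}$.

\begin{lem}\label{conc}
We have
$$
\sum_{\bj\in J}E\big[(1-\chi_\bj)q_\bj\big]\ll L^{-1}
\qquad\text{and}\qquad
E\Big|\prod_{\bj\in J}(1-\chi_\bj q_\bj)-e^{-\tau_\bn}\Big|\ll L^{-1}+\delta .
$$
\end{lem}

\noindent\textbf{Proof:} Fix $t_0<t\le t_1$ and put $\theta=t^{\gamma-1}/4$. We apply \eqref{nelson} with $v=\Var Y_\bj^t$. Since $0\le g_\bj\le1$, $Eg_\bj(X_\bj)\ll1/N$ and $1/(1+\theta v)\ge1-\theta v$,
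$$
Eq_{\bj,t}^{1+\theta}\ll N^{-(1+\theta)(1-\theta v)}\le N^{-1-\theta}\exp\big(\theta(1+\theta)(t-t^\gamma)\big).
$$
Therefore
\begin{equation}\label{tail}
h_t^{-\theta}\sum_{\bj\in J}Eq_{\bj,t}^{1+\theta}\ll\exp\big(-\tfrac12\theta t^\gamma+\theta^2t\big)=\exp\big(-t^{2\gamma-1}/16\big).
\end{equation}
For $t=t_1$ this proves the first assertion, as $(1-\chi_\bj)q_\bj\le h^{-\theta}q_\bj^{1+\theta}$.

The sums $Z_t=\sum_{\bj\in J}q_{\bj,t}$ form a martingale. We truncate them with the function $\omega(x)=h_t(1-e^{-x/h_t})$, which for $x\ge0$ satisfies
$$
0\le x-\omega(x)\le h_t^{-\theta}x^{1+\theta},\qquad \big(x\omega'(x)\big)^2\le h_tx .
$$
With $\widetilde Z_t=\sum_{\bj\in J}\omega(q_{\bj,t})$ we have
$$
E|Z_t-Z_{t-1}|\le2E(Z_t-\widetilde Z_t)+\big(E\Var(\widetilde Z_t\mid Y^{t-1})\big)^{1/2}.
$$
The first term is bounded by \eqref{tail}. For the second, note that $q_{\bj,t}=G_\bj(Y_\bj^t)$, where $G_\bj(y)=Eg_\bj(y+X_\bj-Y_\bj^t)$. By \eqref{g}, $0\le G_\bj'\le\beta G_\bj$. So the square of the partial derivative of $\widetilde Z_t$ with respect to $Y_\bj^t$ is at most $\beta^2h_tq_{\bj,t}$. Applying \eqref{poinc} conditionally on $Y^{t-1}$ gives
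$$
E\Var(\widetilde Z_t\mid Y^{t-1})\le\frac{e^{1-t}N}{\log N}\,\beta^2h_t\,EZ_t\ll L^2e^{-t^\gamma/2}.
$$
Since $0<2\gamma-1<\gamma$, summation over $t$ yields
$$
E|Z_{t_1}-Z_{t_0}|\ll L\sum_{t>t_0}\exp\big(-t^{2\gamma-1}/16\big)\ll L\,t_0^{-2d-2}=L^{-1}.
$$
By Lemma \ref{smooth}, $Z_{t_0}$ is a constant equal to $\tau_\bn+O(L^{-1}+\delta)$. Together with the first assertion, this gives $E|\sum_\bj\chi_\bj q_\bj-\tau_\bn|\ll L^{-1}+\delta$. Finally,
$$
E\Big|\prod_{\bj\in J}(1-\chi_\bj q_\bj)-\exp\Big(-\sum_{\bj\in J}\chi_\bj q_\bj\Big)\Big|\le\sum_{\bj\in J}E\big[\chi_\bj q_\bj^2\big]\le h\,EZ_{t_1}\ll N^{\sigma-1},
$$
and the second assertion follows. \hfill$\Box$

\medskip
The next lemma shows that, once $Y$ is known, the remaining parts of the variables $X_\bj$, $\bj\in J$, may be treated as independent.

\begin{lem}\label{interp}
We have
$$
\Big|E\Big[F\prod_{\bj\in J}\big(1-\chi_\bj g_\bj(X_\bj)\big)\Big]-E\Big[F\prod_{\bj\in J}(1-\chi_\bj q_\bj)\Big]\Big|\ll L^{-1}.
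$$
\end{lem}

\noindent\textbf{Proof:} For $\bj\in J$ let $W_\bj=X_\bj-Y_\bj$. Let $\widetilde W_\bj$ be centered normal variables with the same variances, independent of each other and of $(\bX',\bX'')$. For $0\le z\le1$ put
$$
X^z_\bj=Y_\bj+\sqrt z\,W_\bj+\sqrt{1-z}\,\widetilde W_\bj\qquad(\bj\in J).
$$
For $\bi\in T$ put $X_\bi^z=X_\bi$ and $\chi_\bi=1$. Every $X^z_\bi$ is standard normal. With $S_z=\sum_{\bi\in T\cup J}\chi_\bi\varphi_\bi(X_\bi^z)$, the two expectations in the lemma are $Ee^{-S_1}$ and $Ee^{-S_0}$.

By a \emph{pair} we mean $(\bi,\bj)$ with $\bi\in T\cup J$, $\bj\in J$ and $\bi\ne\bj$. Put $c_{\bi\bj}=\Cov(X_\bi,W_\bj)$, so that $|c_{\bi\bj}|\le1$. Given $Y$, the $\chi_\bi$ are constants and $X^z$ is a normal vector whose mean does not depend on $z$. The only conditional covariances that depend on $z$ are those of pairs. They equal $zc_{\bi\bj}$ if $\bi\in J$, and $\sqrt z\,c_{\bi\bj}$ if $\bi\in T$. As a function of $X^z$, $e^{-S_z}$ is smooth with bounded derivatives. Gaussian integration by parts therefore gives
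\begin{equation}\label{deriv}
\Big|\frac{d}{dz}Ee^{-S_z}\Big|\le\frac1{2\sqrt z}\ \beta^2\sum_{\text{pairs}}|c_{\bi\bj}|\,p_{\bi\bj},
\qquad
p_{\bi\bj}=E\big[\chi_\bi\varphi_\bi(X_\bi^z)\chi_\bj\varphi_\bj(X_\bj^z)e^{-S_z}\big].
\end{equation}
It suffices to show that $\beta^2\sum|c_{\bi\bj}|p_{\bi\bj}\ll L^{-1}$ uniformly in $z$. We shall use
\begin{equation}\label{p}
\sum_{\text{pairs}}p_{\bi\bj}\le E\big[S_z^2e^{-S_z}\big]\le1,
\qquad
p_{\bi\bj}\le E\big[g_\bi(X_\bi^z)\,\chi_\bj\, g_\bj(X_\bj^z)\big],
\end{equation}
where the second bound comes from \eqref{g}.

Call a pair \emph{strong} if $|c_{\bi\bj}|>2\eta/\log N$. By \eqref{p}, the other pairs contribute at most $2L^2\eta\le2L^2e^{-t_0}\ll L^{-1}$.

To count the strong pairs, fix $\bi$ and write $W_\bj=W'_\bj+X''_\bj$, where $W'_\bj=X'_\bj-Y_\bj$. The covariance matrix of $W'$ has no eigenvalue above $e^{-t_1}N/\log N\le N^{1-\sigma}$. With $y_\bj=\Cov(X_\bi,W'_\bj)$,
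$$
\sum_{\bj\in J}y_\bj^2=\Cov\Big(X_\bi,\sum_{\bj\in J}y_\bj W'_\bj\Big)\le\Big(N^{1-\sigma}\sum_{\bj\in J}y_\bj^2\Big)^{1/2},
$$
so $\sum y_\bj^2\le N^{1-\sigma}$. As $\eta\ge1/\log N$, at most $N^{1-\sigma}\log^4N$ sites $\bj$ have $|y_\bj|>\eta/\log N$. Also $|\Cov(X_\bi,X''_\bj)|\le\eta/\log N$ when $\|\bi-\bj\|\ge N^{(1-\sigma)/d}$. Hence, for each $\bi$, the number of strong pairs $(\bi,\bj)$ is at most some
$$
D\ll N^{1-\sigma}\log^4N .
$$

\emph{Strong pairs with $c_{\bi\bj}<0$.} Given $Y$, the variables $X^z_\bi$ and $X^z_\bj$ are jointly normal with nonpositive covariance. The functions $g_\bi,g_\bj$ are increasing, so by \eqref{p}
$$
p_{\bi\bj}\le E\big[E(g_\bi(X^z_\bi)\mid Y)\,\chi_\bj q_\bj\big]\le h\,Eg_\bi(X_\bi)\ll h/N_\bi .
$$
These pairs contribute $\ll\beta^2Dh\ll L^2(\log N)^5e^{-t_1^\gamma/2}\ll L^{-1}$.

\emph{Strong pairs with $c_{\bi\bj}>0$.} The unconditional correlation of $X^z_\bi$ and $X^z_\bj$ is $r_{\bi,\bj}-(1-z)c_{\bi\bj}$ or $r_{\bi,\bj}-(1-\sqrt z)c_{\bi\bj}$, and so is at most $r_{\bi,\bj}$. Suppose that $r_{\bi,\bj}\le\varrho$, where $0\le\varrho<1$. In \eqref{p} use the exponential bounds \eqref{g}, with $c=u_\bi/(1+\varrho)$ for $g_\bi$ and $c=u_\bj/(1+\varrho)$ for $g_\bj$. This gives
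$$
p_{\bi\bj}\le\exp\left(-\frac{u_\bi^2+u_\bj^2}{1+\varrho}+\frac{u_\bi^2+u_\bj^2+2\varrho u_\bi u_\bj}{2(1+\varrho)^2}\right)
\le\exp\left(-\frac{u_\bi^2+u_\bj^2}{2(1+\varrho)}\right)
\ll\frac{\log N}{(N_\bi N)^{1/(1+\varrho)}} .
$$
Since $|\bk|\le N$, we have $\sum_{\bi\in T\cup J}N_\bi^{-1/(1+\varrho)}\le2N^{\varrho/(1+\varrho)}$. Thus a family of such pairs, with at most $D'$ pairs for each $\bi$, contributes
$$
\ll\beta^2D'\,N^{2\varrho/(1+\varrho)-1}\log N .
$$
Choose $\varrho_1\in(\rho,1)$ with $2\varrho_1/(1+\varrho_1)<\sigma$. For the pairs with $r_{\bi,\bj}\le\varrho_1$, take $\varrho=\varrho_1$ and $D'=D$. For any remaining pairs, $\|\bi-\bj\|$ is bounded, so we may take $\varrho=\sup_{\bi\ne\bj}r_{\bi,\bj}<1$ and $D'=O(1)$. Both contributions are bounded by a negative power of $N$, which completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} Replacing $g_\bj$ by $\chi_\bj g_\bj$ in the last formula of Lemma \ref{smooth} costs at most $\sum_\bj E[(1-\chi_\bj)q_\bj]$. Lemmas \ref{smooth}--\ref{interp} therefore give
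$$
P(B\cap B_\bn)=E\Big[F\prod_{\bj\in J}(1-\chi_\bj q_\bj)\Big]+O(L^{-1}+\delta)=e^{-\tau_\bn}P(B)+O(L^{-1}+\delta).
$$
This is \eqref{key}. The case $T=\emptyset$ proves \eqref{W}.

Now assume \eqref{rate}. Then $t_0\gg\log\log N$, so $L^{-1}\ll(\log\log N)^{-d-1}$. Fix a large $n_0\ge16$, and let $\bk,\bl$ have all coordinates at least $n_0$, with $|\bk|\le|\bl|$. Apply \eqref{key} to $\bR_\bl$, once with $T=\bR_\bk$ and once with $T=\emptyset$. Since $|\bl|\ge(|\bk||\bl|)^{1/2}$, we obtain
\begin{equation}\label{cov}
|\Cov(\indi_{B_\bk},\indi_{B_\bl})|\ll(\log\log|\bl|)^{-d-1}+\prod_{m=1}^d\left(\frac{\min(k_m,l_m)}{\max(k_m,l_m)}\right)^{1/2}.
\end{equation}
Let $\Lambda_\bn=\prod_m\log n_m$, and let $\Sigma_\bn$ be the sum in \eqref{AS} restricted to $\min_mk_m\ge n_0$. The omitted terms total $o(\Lambda_\bn)$, and \eqref{W} implies $E\Sigma_\bn/\Lambda_\bn\to e^{-\tau}$.

The second term of \eqref{cov} contributes $O(\Lambda_\bn)$ to $\Var\Sigma_\bn$, because $\sum_{k\le l\le n}(kl)^{-1}(k/l)^{1/2}\ll\log n$. In the first term, bound $|\bl|$ below by the coordinate $l_m$ for which $n_m=\|\bn\|$, and use
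$$
\sum_{16\le l\le n}\frac1{l(\log\log l)^{d+1}}\ll\frac{\log n}{(\log\log n)^{d+1}}.
$$
It follows that
$$
\Var(\Sigma_\bn/\Lambda_\bn)\ll(\log\log\|\bn\|)^{-d-1}.
$$
Fix $c>1$ and consider the grid of indices with $n_m=\lceil\exp(c^{p_m})\rceil\ge n_0$, $\mathbf p\in\mathbb Z_+^d$. On this grid the variance is $O(\|\mathbf p\|^{-d-1})$, which is summable over $\mathbf p$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\Sigma_\bn/\Lambda_\bn\to e^{-\tau}$ a.s.\ as $\bn\to\boldsymbol\infty$ on the grid.

The sum $\Sigma_\bn$ is nondecreasing in each coordinate. Comparing $\bn$ with the neighboring grid points shows that, a.s., all limit points of $\Sigma_\bn/\Lambda_\bn$ as $\bn\to\boldsymbol\infty$ lie in $[c^{-d}e^{-\tau},c^de^{-\tau}]$. Letting $c\downarrow1$ along a sequence proves \eqref{AS}.

Finally, \eqref{key} uses condition (b) only for $\bR_\bn$, and \eqref{U} only for $\bR_\bn$ and $\bR_\bk$. So under the hypotheses along cubes, the covariance for cubes of large sides $k\le l$ is $\ll(\log\log l)^{-2}+(k/l)^{1/2}$. The argument above, with a single index, gives the assertion along cubes. \hfill$\Box$

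\section*{Appendix B: Proofs for Section 3}
\setcounter{section}{2}\setcounter{lem}{0}

The first step is to bound the principal components in terms of the cell masses.

\begin{lem}\label{transfer}
For a stationary field, $\kappa_\bn\ll Q_\bn(1)\log N$. Suppose further that $0<\sigma'<\sigma<1$, that $N$ is large, and that $Q_\bn(m)\log N\le\log m$ for $3\le m\le N^\sigma$. Then, uniformly for $1\le t\le\sigma'\log N$,
$$
H_\bn(t)\le Q_\bn\big(\lceil t^4e^t\rceil\big)\log N+O(1).
$$
\end{lem}

\noindent\textbf{Proof:} For a real vector $x=(x_\bj)_{\bj\in\bR_\bn}$ with Euclidean norm $|x|$, put $f(\xi)=\sum_\bj x_\bj e^{2\pi\mathrm i\langle\bj,\xi\rangle}$. We use the large sieve argument of Gallagher (1967). A smooth function $G$ on an interval $I$ of length $1/n$ satisfies $\sup_I|G|^2\le2n\int_I(|G|^2+n^{-2}|G'|^2)$. Apply this to $f$ in each coordinate, sum over the cells $I$, and use Parseval's identity. The result is
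\begin{equation}\label{sieve}
\sum_I\sup_I|f|^2\ll N|x|^2 .
\end{equation}
Hence $\langle\Gamma_\bn x,x\rangle=\int|f|^2d\mu\ll Nw_1|x|^2$, which proves the first claim.

For the second, fix $\bi$ and put $\lambda=e^{-t}N/\log N$. Take
$$
x=\sum_{\lambda_k>\lambda}\psi_k(\bi)\psi_k,\qquad v=\sum_{\lambda_k>\lambda}\lambda_k\psi_k(\bi)^2 .
$$
Then $|x|^2\le v/\lambda$, $\int|f|^2d\mu=v$, and $v=(\Gamma_\bn x)_\bi\le\int|f|\,d\mu$. Split the last integral between the $m$ heaviest cells and the rest. By the Cauchy--Schwarz inequality and \eqref{sieve},
$$
v\le\big(Q_\bn(m)\,v\big)^{1/2}+C\Big(\frac{Nv}\lambda\sum_{k>m}w_k^2\Big)^{1/2},
$$
with $C$ depending only on $d$. Consequently
\begin{equation}\label{sqrtH}
H_\bn(t)^{1/2}\le\big(Q_\bn(m)\log N\big)^{1/2}+C\Big(e^t\log^2N\sum_{k>m}w_k^2\Big)^{1/2}.
\end{equation}
Choose $m=\lceil t^4e^t\rceil$, so that $3\le m\le N^\sigma$. For $3\le k\le N^\sigma$ we have $w_k\le Q_\bn(k)/k\le\log k/(k\log N)$. Also $\sum_{k>N^\sigma}w_k^2\le N^{-\sigma}$, because $w_k\le1/k$ and $\sum w_k=1$. Thus
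$$
e^t\log^2N\sum_{k>m}w_k^2\ll\frac{e^t\log^2m}{m}+N^{\sigma'-\sigma}\log^2N\ll t^{-2}.
$$
Since $Q_\bn(m)\log N\le\log m\ll t$, squaring \eqref{sqrtH} finishes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{cells}:} Choose $\gamma'\in(1/2,\gamma)$ and $\sigma'\in(2\rho/(1+\rho),\sigma)$. By Lemma \ref{transfer} and \eqref{Q}, $\kappa_\bn\to0$ and
$$
H_\bn(t)\le t-t^\gamma+4\log t+O(1),\qquad 1\le t\le\sigma'\log N .
$$
The right side is at most $t-t^{\gamma'}$ once $t$ exceeds some constant. Below that constant, $H_\bn(t)=0$ for large $\bn$. So $S(\gamma',\sigma')$ holds, and Theorem \ref{main} applies with $\bX''=0$. The additional bound on $Q_\bn(1)$ gives \eqref{rate}. The same argument applies along cubes. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{haus}:} Fix $\gamma=3/4$ and $\sigma\in(2\rho/(1+\rho),1)$. We check the hypotheses of Theorem \ref{cells} along cubes, so $N=n^d$. The H\"older bound gives $Q_\bn(m)\ll mN^{-\alpha/d}$. This yields the conditions on $Q_\bn(1)$, and also \eqref{Q} for $3\le m\le N^{\alpha/(2d)}$. It remains to find $\vartheta<1$ such that, for large $n$,
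$$
Q_\bn(m)\le\vartheta\,\frac{\log m}{\log N},\qquad N^{\alpha/(2d)}\le m\le N^\sigma .
$$
Suppose that no such $\vartheta$ exists. Passing to a subsequence, we find sides $n_p\ge2^p$ and sets $E_p$, each a union of $n_p^{ds_p}$ cells of side $1/n_p$, such that
$$
s_p\to s\in(0,\sigma],\qquad\liminf_p\mu(E_p)\ge s .
$$
Let $E=\limsup_pE_p$. Then $\mu(E)\ge s$. For $s'>s$ the series $\sum_pn_p^{ds_p-ds'}$ converges, so $\dim_HE\le ds<d$. On the other hand, the H\"older bound shows that $\mu$ vanishes on sets of dimension less than $\alpha$, so $\dim_HE>0$. Thus $E$ contradicts \eqref{dim}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Example 3.1:} We may write $X_\bi=\sqrt a\,U_\bi+\sqrt{1-a}\,V_\bi$, where $U$ has spectral measure $\nu^{\otimes d}$, and $V$ is an independent field of i.i.d.\ standard normal variables. In particular $|r_\bj|\le a$ for $\bj\ne\mathbf 0$.

\emph{The spectral measure.} Let $K(\ell)=\sharp(\mathcal D\cap[1,\ell])$. We claim that $K(\ell)\ge s\ell+4\sqrt\ell$ for all large $\ell$. For large $\ell$ the difference of the two sides decreases in the gaps and increases outside them. So it is enough to check $\ell=\ell_p^+$, where the claim follows from
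$$
K(\ell_p^+)\ge\ell_p^--\ell_{p-1}^+\ge s\ell_p+5\sqrt{\ell_p}-2\ell_p^{1/3},
\qquad \ell_p^+=\ell_p+\log_2\ell_p .
$$
An arc of length $2^{-\ell}$ has $\nu$-mass $O(2^{-K(\ell)})$. Hence $\nu^{\otimes d}(I)\ll(\diam I)^{ds}$ for cubes $I$. So $\mu_a$ is H\"older, and $\nu^{\otimes d}$ vanishes on sets of dimension less than $ds$. Its support is covered by $O(2^{d\ell_p^-})$ cubes of side $2^{-\ell_p^+}$ for every large $p$, and so has dimension $ds$. Taking $\ell=\lfloor\log_2n\rfloor$ and using $4\sqrt{\log2}>3$, we also get, for large cubes,
\begin{equation}\label{exQ}
Q_\bn(m)\le\min\Big\{mN^{-s}e^{-3\sqrt{\log N}},\ a+\frac mN\Big\}.
\end{equation}

\emph{Approximate periodicity.} Let $q=2^{\ell_p^-}$ and $q\le n\le2^{\ell_p}$. The limits below are taken as $p\to\infty$ and are uniform in such $n$. Each point of the support of $\nu$ is within $2^{-\ell_p^+}$ of a multiple of $1/q$, and $n2^{-\ell_p^+}\le1/\ell_p$. Therefore
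\begin{equation}\label{per}
E(U_\bi-U_\bj)^2\le(2\pi d/\ell_p)^2\qquad\text{if }\bi,\bj\in\bR_\bn,\ \bi-\bj\in q\mathbb Z^d .
\end{equation}
Put $y=1+\sqrt{2d\log q}$. Comparing each site with its representative in $\{1,\dots,q\}^d$, we obtain
$$
P\Big(\max_{\bi\in\bR_\bn}U_\bi>y\Big)\le q^d\,\Pb(y-1)+N\,\Pb\Big(\frac{\ell_p}{2\pi d}\Big)\to0 .
$$
Let $\pi_\bi=P(X_\bi>u_n\mid U)\indi_{\{U_\bi\le y\}}$. We have $u_n=\sqrt{2\log N}+o(1)$, $y\le1+\sqrt{2\log N}$ and $a<1$. So all the $\pi_\bi$ are bounded by a deterministic quantity that tends to $0$. Conditional independence given $U$ and Jensen's inequality give
$$
P(B_\bn)\ge E\prod_{\bi\in\bR_\bn}(1-\pi_\bi)-o(1)\ge\exp\Big(-(1+o(1))\sum_{\bi\in\bR_\bn}E\pi_\bi\Big)-o(1).
$$
Here $E\pi_\bi=P(X_\bi>u_n,\,U_\bi\le y)$. Given $X_\bi$, the variable $U_\bi$ is normal with mean $\sqrt aX_\bi$ and variance $1-a$. Hence
\begin{equation}\label{lower}
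P(B_\bn)\ge\exp\left(-\tau\,\Phi\Big(\frac{y-\sqrt a\,u_n}{\sqrt{1-a}}\Big)\right)-o(1).
\end{equation}

\emph{(i)} If $a<s$, then \eqref{dim} holds and Theorem \ref{haus} applies. For $n=2^{\ell_p}$ there are $N(Nq^{-d}-1)=N^{2-s+o(1)}$ ordered pairs of distinct sites as in \eqref{per}. Each has correlation $a-o(1)$. Its term in \eqref{NCL} and its joint exceedance probability are thus both $N^{-2/(1+a)+o(1)}$. So both quantities in (i) are at least $N^{2a/(1+a)-s+o(1)}$, and $2a/(1+a)>s$ when $a>s/(2-s)$.

\emph{(ii)} Let $a=s$. For $n=2^{\ell_p}$ we have $y=\sqrt{2s\log N}+O(1)$, so $y-\sqrt a\,u_n$ is bounded. By \eqref{lower}, $\liminf_pP(B_\bn)>e^{-\tau}$, and \eqref{W} fails.

Put $t_*=s\log N+2\sqrt{\log N}$. By \eqref{exQ}, $Q_\bn(m)\log N=o(1)$ for $m\le e^{t_*}$. For $e^{t_*}<m\le N^\sigma$ it gives
$$
Q_\bn(m)\log N\le s\log N+o(1)\le\log m-\sqrt{\log m}.
$$
So \eqref{Q} holds with $\gamma=1/2$ for every $\sigma<1$. Next, Lemma \ref{transfer} and \eqref{exQ} give $\kappa_\bn\le e^{-t_*}$ for large $n$, so $H_\bn(t)=0$ for $t\le t_*$. For $t_*<t\le\sigma\log N$, the same lemma, applied with a larger value of $\sigma$, gives $H_\bn(t)\le s\log N+O(1)\le t-\sqrt t$. Thus $S(1/2,\sigma)$ holds along cubes.

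\emph{(iii)} Let $a>s$ and choose $\vartheta\in(s/a,1)$. Uniformly for $2^{\vartheta\ell_p}\le n\le2^{\ell_p}$, we have $n\ge q$ for large $p$, and $y-\sqrt a\,u_n\to-\infty$. By \eqref{lower}, $P(B_\bn)\to1$ on these ranges, so \eqref{W} fails.

If \eqref{AS} held along cubes, bounded convergence would give
$$
\sum_{k\le n}k^{-1}P(B_{(k,\dots,k)})=(e^{-\tau}+o(1))\log n .
$$
Subtract these relations at the two ends of the range and divide by $\ell_p\log2$. In the limit we get $1-\vartheta=(1-\vartheta)e^{-\tau}$, which is impossible for $\tau>0$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary 3.1:} If $A(s)<s$ for all $s$, apply Theorem \ref{haus}. Otherwise take $s$ with $A(s)\ge s$, and the field of Example 3.1 with $a=s$. For $0<\dim_HE<d$,
$$
\mu_s(E)\le s\,\indi_{\{\dim_HE\ge ds\}}\le A(d^{-1}\dim_HE).
$$
So this field belongs to the class, and it violates \eqref{W} along cubes. \hfill$\Box$

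\end{document}
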